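# Blow-up of the Minimal Stabilizing Horizon at the Critical Control Bound in Model Predictive Control of a Semilinear Parabolic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear model predictive control (NMPC) without terminal conditions is studied for the equation $y_t-\theta y_{xx}+y_x+\rho(y^3-y)=u$ on the unit interval, with Dirichlet conditions, a quadratic cost and the pointwise constraint $|u|\le U$. The origin is assumed to be linearly unstable. We prove that a globally stabilizing prediction horizon exists if and only if $U$ exceeds the fold value $U_*$ of a stationary problem. For every fixed control weight and sampling time, the minimal stabilizing horizon has the exact order $(U-U_*)^{-1/2}$ as $U\downarrow U_*$. For control weights below a constant depending only on $\theta$ and $\rho$, we also determine the leading coefficient. Finally, lower bounds are given for predictions made with a fixed POD Galerkin model.

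## 1. Introduction

Model predictive control produces a feedback by solving a finite horizon problem at every sampling instant. Without terminal conditions, stability depends on the length of the horizon, and so does the computational effort. Tighter control constraints usually call for a longer horizon. This raises two questions: how far can the constraints be tightened, and how long must the horizon then be?

Sufficient horizons can be derived from controllability estimates; see Grüne, Pannek, Seehafer and Worthmann [11] and, for parabolic equations, [2, 3]. Alla and Volkwein [1] extend this analysis to the equation above, with bilateral control constraints and with reduced models based on proper orthogonal decomposition (POD). Their argument requires a linear feedback $u=-Ky$ to be admissible. With the best Poincaré constant this means $U>(\rho-\theta\pi^2)\|y_\circ\|_{L^\infty}$, so that no finite bound covers all initial states $y_\circ$. Their computed horizon grows when the constraints are tightened, but it is only a sufficient one.

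For the Schlögl equation with Neumann conditions and finitely many actuators, Azmi, Kunisch and Rodrigues [5] prove global stabilizability under a sufficiently large control bound and apply it to receding horizon control; see also [13]. Steady states are known to obstruct constrained boundary control of bistable equations [16, 17]. Boccia, Grüne and Worthmann [7] relate stabilizing horizons under constraints to the size of the value function. Stability certificates for reduced-order predictions are given in [4, 10]. To our knowledge, neither the exact control bound for the problem of [1] nor a matching lower bound for the horizon near that bound is available.

We obtain both, assuming that the origin is linearly unstable. Let $U_*$ be the largest $U$ for which the constant control $-U$ admits a nonnegative steady state. Some horizon stabilizes globally if and only if $U>U_*$. As $U\downarrow U_*$, the minimal length $T_{\min}$ of such a horizon lies between two positive multiples of $(U-U_*)^{-1/2}$. If the control weight $\lambda$ is at most a constant $\lambda_0(\theta,\rho)$, then

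$$
T_{\min}=\frac{1+o(1)}{\sqrt{a\,(U-U_*)}}\;\arcsin\frac{\kappa}{1+\sqrt{1-\kappa^2}}. \tag{1.1}
$$

Here $a$ and $\kappa/\lambda$ are explicit functionals of the critical steady state.

The mechanism can be described informally as follows. Near the critical state, the fully saturated control produces a drift of order $U-U_*$. The adjoint state is of order $T$, but it vanishes on the boundary. The optimal control therefore fails to saturate in two layers of width about $1/T$, and this reduces the drift by about $T^{-2}$. The closed loop stalls when the two effects balance.

Several tools are classical: continuation up to a fold [9], also used for harvesting problems in [14], the sliding method [6], and the inverse square root law for the passage through a saddle-node [15]. The passage time alone gives no lower bound for the horizon. In fact, (1.1) is less than half of it.

Section 2 introduces the control system and its critical state. Section 3 determines the critical bound and the order of the horizon. In Section 4 we analyze the finite horizon problem near the critical state and prove (1.1). Reduced-order models are treated in Section 5. Three technical proofs are placed in the appendices.

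## 2. Formulation of the control system

### 2.1. The state equation

Let $\Omega=(0,1)$, $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $d(x)=\min\{x,1-x\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $H$. With $Ly=-\theta y_{xx}+y_x$ and $f(y)=\rho(y-y^3)$, the system is

$$
y_t+Ly=f(y)+u,\qquad y(0,t)=y(1,t)=0,\qquad y(\cdot,0)=y_\circ\in H. \tag{2.1}
$$

A control is *admissible* if $u_a\le u\le u_b$ almost everywhere, where $u_a\le0\le u_b$ are finite. Throughout the paper we assume

$$
\theta>0,\qquad \rho>\mu_1:=\theta\pi^2+\frac1{4\theta}. \tag{2.2}
$$

The operator $L$ is self-adjoint for the weight $e^{-x/\theta}$, and $\mu_1$ is its first eigenvalue. Thus (2.2) says that the origin is linearly unstable.

We use the comparison principle and standard parabolic regularity [12]. We also use the following consequence of comparison with the Dirichlet heat kernel.

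**(G)** Let $b(x,t)$ be bounded by a fixed constant. The Green functions of $\partial_t+L+b$ and $\partial_t+L^*+b$ are nonnegative. They lie between two positive multiples of $d(x)d(x')$ when the elapsed time is in a fixed compact subset of $(0,\infty)$. On bounded time intervals, initial values bounded by $d$ and sources bounded by $1$ give solutions bounded by $Cd$.

### 2.2. The critical steady state

Let $\mathcal P$ be the set of functions in $V\cap C^1(\overline\Omega)$ that are bounded below by a positive multiple of $d$.

**Proposition 2.1.** *There is a largest number $U=U_*>0$ for which*

$$
Ly=f(y)-U,\qquad y\in V, \tag{2.3}
$$

*has a nonnegative solution. For $U=U_*$ this solution $\Phi$ is unique and belongs to $\mathcal P$. The first eigenvalue of $\mathcal A=L-f'(\Phi)$ is zero. Moreover,*

$$
U_*\le\frac{2(\rho-\mu_1)^{3/2}}{3\sqrt{3\rho}}. \tag{2.4}
$$

*Proof.* For $U=0$, a small multiple of the first eigenfunction of $L$ is a subsolution and $1$ is a supersolution. Hence there is a solution $y_0\in\mathcal P$. Since $f'(y_0)<f(y_0)/y_0$, the first eigenvalue of $L-f'(y_0)$ is positive.

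By the implicit function theorem, we continue $y_0$ over a maximal interval $[0,U_*)$ on which $y_U\in\mathcal P$ and this eigenvalue is positive. The branch decreases, because $\partial_Uy_U=-(L-f'(y_U))^{-1}1$. Testing (2.3) with the first eigenfunction of $L^*$ gives $U\le\max_{s\ge0}((\rho-\mu_1)s-\rho s^3)$, which is (2.4). Thus $y_U$ converges in $C^2$ to a solution $\Phi\ge0$ for $U=U_*$. We have $\Phi\not\equiv0$, and the first eigenvalue of $\mathcal A$ is nonnegative.

If $\Phi\notin\mathcal P$, then $\Phi(x_0)=\Phi'(x_0)=0$ for some $x_0\in[0,1]$. Let $x_1\in\Omega$ be a maximum point of $\Phi$. Between $x_0$ and $x_1$, the function $\Phi'$ is a nontrivial Dirichlet solution of $\mathcal A\Phi'=0$. By strict domain monotonicity, the first eigenvalue on $\Omega$ is then negative, a contradiction. Hence $\Phi\in\mathcal P$, and maximality forces the eigenvalue to vanish.

Let $\psi\in\mathcal P$ span the kernel of $\mathcal A^*$. For every $h\in V$,

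$$
L(\Phi+h)-f(\Phi+h)+U_*=\mathcal Ah+\rho(3\Phi+h)h^2. \tag{2.5}
$$

If $y\ge0$ solves (2.3), testing with $\psi$ yields $(U-U_*)\langle1,\psi\rangle+\rho\langle(2\Phi+y)(y-\Phi)^2,\psi\rangle=0$. Therefore $U\le U_*$, and equality implies $y=\Phi$. $\square$

We normalize the kernel elements $\varphi\in\mathcal P$ of $\mathcal A$ and $\psi=\mathrm{const}\cdot e^{-x/\theta}\varphi$ of $\mathcal A^*$ by

$$
\langle\varphi,\psi\rangle=1,\qquad 3\rho\,\langle\Phi\varphi^2,\psi\rangle=1.
$$

The following constants depend only on $\theta$ and $\rho$:

$$
a=\langle1,\psi\rangle,\qquad m=\langle\Phi,\varphi\rangle,\qquad k=\frac1{\psi'(0)}+\frac1{|\psi'(1)|}. \tag{2.6}
$$

The functions $\Phi,\varphi,\psi$ and $d$ are pairwise comparable. If $\langle g,\psi\rangle=0$, we denote by $\mathcal A^{-1}g$ the solution of $\mathcal Ar=g$ with $\langle r,\psi\rangle=0$. For such $g$, elliptic regularity, the spectral gap and the embedding $H^{7/4}\subset C^1$ give

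$$
\|\mathcal A^{-1}g\|_{C^1}\le C\|g\|_{L^1},\qquad \|e^{-t\mathcal A}g\|_{C^1}\le Ct^{-7/8}e^{-\nu t}\|g\| \tag{2.7}
$$

with some $\nu>0$. The same holds for $\mathcal A^*$ if $\langle g,\varphi\rangle=0$.

## 3. Nonlinear model predictive control

### 3.1. The NMPC method

Fix $\lambda>0$ and $\Delta t>0$, and put $t_n=n\Delta t$ and $T=N\Delta t$. The finite horizon problem is

$$
v^N(y_\circ)=\min_{u\text{ admissible}}\int_0^T\ell(y(t),u(t))\,dt,\qquad \ell(y,u)=\tfrac12\|y\|^2+\tfrac\lambda2\|u\|^2, \tag{3.1}
$$

where $y$ solves (2.1). We write $v\ge v^N$ for the infinite horizon value function. As in [1, Algorithm 1], NMPC computes at each time $t_n$ a global minimizer of (3.1) for the initial value $y(t_n)$ and applies it for the time $\Delta t$. Minimizers exist, but they need not be unique.

**Definition 3.1.** The horizon $N$ is *stabilizing* if, for every choice of the minimizers, the origin is Lyapunov stable in $H$ and all closed-loop trajectories converge to it in $H$.

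Except in Lemma 3.4 and Theorem 3.5, we take

$$
-u_a=u_b=U=U_*+\varepsilon,\qquad 0<\varepsilon\le1,\qquad \omega=\sqrt{a\varepsilon}.
$$

Statements involving $\omega$ are asserted for all sufficiently small $\omega$. The constants $c,C>0$ may depend on $\theta,\rho,\lambda,\Delta t$ and on the fixed parameters of a statement. They do not depend on $\omega$, $N$, the initial value or the minimizer. The function $\operatorname{arccot}$ takes its values in $(0,\pi)$.

Comparison with spatially constant solutions, followed by (G), gives $M=M(\theta,\rho)$ such that every admissible trajectory satisfies $|y(t)|\le Md$ for $t\ge1$. We call $y_\circ$ *regular* if all admissible trajectories from $y_\circ$ satisfy this bound for $t\ge0$. Every state reached at a time $t\ge1$ is regular, and regularity is preserved along trajectories. We enlarge $M$ so that all states with $|y_\circ|\le2\Phi$ are regular.

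For regular $y_\circ$, every minimizer satisfies the optimality system [18, Chapter 5]

$$
\begin{gathered}
-p_t+\mathcal A^*p+Wp=y,\qquad p(T)=0,\qquad W=3\rho(y^2-\Phi^2),\\
u=\max\{-U,\min\{U,-p/\lambda\}\},
\end{gathered} \tag{3.2}
$$

with Dirichlet conditions for $p$. Along any admissible trajectory we write

$$
h=y-\Phi,\qquad Z=\langle h,\psi\rangle,\qquad h^\perp=h-Z\varphi,\qquad w=u+U\ge0.
$$

By (2.5),

$$
h_t+\mathcal Ah=w-\varepsilon-\rho(3\Phi+h)h^2. \tag{3.3}
$$

For $K\ge1$, the control $-\min\{U,K\psi\}$ corresponds to $w=w_K:=(U-K\psi)_+$. This function is supported in $\{d\le C/K\}$. Linearizing $\psi$ at the two endpoints, we obtain

$$
\|w_K\|_{L^1}\le\frac CK,\qquad D_K:=\langle w_K,\psi\rangle=\frac{kU^3}{6K^2}\big(1+O(1/K)\big). \tag{3.4}
$$

### 3.2. Barriers and cost estimates

Put

$$
B_s=\Phi+s\varphi+s^2\mathcal A^{-1}(\varphi-3\rho\Phi\varphi^2)+\omega^2\mathcal A^{-1}(\varphi-1/a).
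$$

By (2.5) we have, pointwise in $\Omega$,

$$
LB_s-f(B_s)+U=(s^2+\omega^2)\big(1+O(|s|+\omega)\big)\varphi,\qquad \partial_sB_s=(1+O(|s|))\varphi. \tag{3.5}
$$

Fix $\eta\in(0,1)$. As long as $|s|$ and $\omega$ are small, $B_{s(t)}$ is therefore a subsolution for $u\equiv-U$ if $\dot s=-(1+\eta)(s^2+\omega^2)$. It is a supersolution if $\dot s=-(1-\eta)(s^2+\omega^2)$.

**Lemma 3.2.**

1) *Let $\zeta\in\mathbb R$ and $0<S<\operatorname{arccot}(-\zeta)$. If $h(0)\ge\zeta\omega\varphi$, then $h\ge-C\omega\varphi$ on $[0,S/\omega]$ for every admissible control.*

2) *Let $R>0$ and suppose that*
$$
|h(0)|\le R\omega\varphi,\qquad \|h^\perp(0)\|\le R\omega^{3/2}. \tag{3.6}
$$
*Then $h(\Delta t)\ge(Z(0)-C\omega^{3/2})\varphi$ for every admissible control.*

3) *There are $c_1>0$ and a function $\underline y$ with $|\underline y-\Phi|\le C\omega\varphi$ that is a stationary subsolution for every admissible control satisfying $u\ge-c_1\psi/\omega$.*

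4) *The solution $Y$ for $u\equiv-U_*$ and $Y(0)=Md$ satisfies $\Phi\le Y(t)\le\Phi+C\varphi/(1+t)$.*

*Proof.* 1) Compare with $B_{s(t)}$, where $s(t)=\omega\tan(\arctan(\zeta-\eta)-(1+\eta)\omega t)$ and $\eta$ is small.

2) By comparison we may take $w=0$. Then $|h|\le C\omega\varphi$ on $[0,\Delta t]$ by (G). Hence (3.3) gives $|h(\Delta t)-e^{-\Delta t\mathcal A}h(0)|\le C\omega^2\varphi$, and the claim follows from (2.7).

3) Let $K=c_1/\omega$, $r=\eta\mathcal A^{-1}(w_K-D_K/a)$ and $\underline y=\Phi+r$, where $0<\eta<1$. By (2.7) and (3.4), $|r|\le C\eta\varphi/K$. The controls in question satisfy $w\ge w_K$, so that

$$
L\underline y-f(\underline y)-u\le(\eta-1)w_K-\frac{\eta D_K}a+\rho(3\Phi+r)r^2+\varepsilon\le\frac{-c\eta+C\eta^2+c_1^2/a}{K^2}.
$$

This is negative if first $\eta$ and then $c_1$ is chosen small.

4) Here $h=Y-\Phi\ge0$ and $\dot Z=-\rho\langle(3\Phi+h)h^2,\psi\rangle\le0$. By (G), $cZ(t-1)\varphi\le h(t)\le CZ(t-1)\varphi$ for $t\ge1$. Thus $\dot Z\le-cZ^2$ for $t\ge1$, which proves the claim. $\square$

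We also need an upper bound for the adjoint. Suppose that $\omega T\le C$ and that an optimal trajectory from a regular state satisfies $h\ge-C\omega\varphi$ on all of $[0,T]$. Then $W\ge-C\omega$ and $0\le y\le C\psi$. Comparison in (3.2) with time-dependent multiples of $\psi$ gives

$$
0\le p(t)\le C(T-t)\psi\qquad\text{on }[0,T]. \tag{3.7}
$$

The next lemma is proved in Appendix A.

**Lemma 3.3.**

1) *There is $r_0>0$ such that $v(y_\circ)\le C\|y_\circ\|^2$ for $\|y_\circ\|\le r_0$. Controls with $|u|\le U_*$ suffice for this.*

2) *Every regular state satisfies $v(y_\circ)\le C/\omega$.*

3) *If $R\ge1$ is fixed and $|y_\circ|\le\Phi-R\omega\varphi$, then $v(y_\circ)\le C/(R\omega)$, with $C$ independent of $R$.*

### 3.3. Asymptotic stability and the order of the horizon

The following lemma is a version of the known relaxed dynamic programming argument on sublevel sets [7, 11]. We include the proof to make the constants independent of the control bounds.

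**Lemma 3.4.** *There are $c_0>0$ and $N_0$ with the following property. If $\min\{-u_a,u_b\}\ge U_*$ and $N\ge N_0$, then the origin is Lyapunov stable for the closed loop and attracts every state with $v^N(y_\circ)\le c_0N$.*

*Proof.* Every trajectory satisfies $\frac d{dt}\|y\|^2\le C\ell$. Hence

$$
\|y(t+\Delta t)\|^2\le C\int_t^{t+\Delta t}\ell\,ds. \tag{3.8}
$$

For a minimizer, let $I_j$ be the cost on $[t_j,t_{j+1}]$ and $J_j=I_j+\dots+I_{N-1}$. By (3.8), Lemma 3.3-1) and the optimality of tails, there are $\delta>0$ and $\Gamma>1$ such that $I_j\le\delta$ implies $J_j\le\Gamma I_j$. In particular, $I_j\ge\min\{\delta,J_j/\Gamma\}$ for all $j$.

Suppose that $J_0\le\delta N/2$. Then $I_i\le\delta$ for some $i\le N/2$, and therefore $J_i\le\min\{J_0,\Gamma\delta\}\le\Gamma I_0$. For $j\ge i$ we have $J_{j+1}\le(1-1/\Gamma)J_j$. Thus $I_{N-1}\le\Gamma(1-1/\Gamma)^{N/2-1}I_0$. Extending the minimizer by zero and using (3.8), we obtain for large $N$

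$$
v^N(y(\Delta t))\le v^N(y_\circ)-I_0+CI_{N-1}\le v^N(y_\circ)-I_0/2.
$$

This inequality can be iterated, so the total closed-loop cost is at most $2v^N(y_\circ)$. Convergence follows from (3.8). Stability follows from $\frac d{dt}\|y\|^2\le C\ell$ and Lemma 3.3-1). $\square$

**Theorem 3.5.** *Assume (2.2), and let $\lambda,\Delta t>0$. A stabilizing horizon exists if and only if $\min\{-u_a,u_b\}>U_*$. In that case all sufficiently long horizons are stabilizing.*

*Proof.* If $-u_a\le U_*$, every admissible trajectory starting at $\Phi$ stays above $\Phi$. The case $u_b\le U_*$ is symmetric.

Now let $\min\{-u_a,u_b\}>U_*$. Then $v$ is bounded on bounded subsets of $H$: apply the zero control for one unit of time, and then use Lemma 3.3-2) with a bound $U$ slightly above $U_*$. Owing to the cubic term, all admissible trajectories lie in a fixed ball of $H$ for $t\ge1$. Lemma 3.4 applies to this ball when $N$ is large. $\square$

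**Theorem 3.6.** *Assume (2.2), and let $\lambda,\Delta t>0$. There are constants $0<S_0<\bar S$ such that, for all $U>U_*$ sufficiently close to $U_*$, no horizon with $\omega T\le S_0$ is stabilizing and every horizon with $\omega T\ge\bar S$ is stabilizing.*

*Proof.* The second assertion follows from Lemmas 3.3-2) and 3.4.

For the first, let $y_\circ\ge\underline y$ be regular. If $S_0$ is small and $\omega T\le S_0$, Lemma 3.2-1) gives $h\ge-C\omega\varphi$ on the whole horizon. By (3.7), every minimizer satisfies $u\ge-CS_0\psi/(\lambda\omega)$. After decreasing $S_0$, Lemma 3.2-3) shows that $y(\Delta t)\ge\underline y$. By induction, the closed loop starting at $2\Phi$ stays above $\underline y\ge\Phi/2$ forever. $\square$

**Remark 3.7.**

1) The first two experiments of [1] use $\theta=1$ and $\rho=11$. Here (2.4) gives $U_*<0.096$. Hence NMPC with $|u|\le0.096$ and a long horizon stabilizes every initial state. The condition of [1] requires $U>0.226$ already for $y_\circ=0.2\sin\pi x$.

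2) Two experiments of [1] use $u_b=0$ and a positive initial state. By Theorem 3.5, the stabilization observed there cannot extend to all initial states. $\Diamond$

## 4. The finite horizon problem near the critical state

We now close the gap between $S_0$ and $\bar S$ for small $\lambda$. All initial values in Sections 4.1 and 4.2 are regular.

### 4.1. The open-loop problem

A predicted trajectory may leave the neighborhood of $\Phi$, and we have no information on its sign afterwards. Nevertheless, the adjoint is nonnegative until shortly before the trajectory leaves. This is proved in Appendix B.

**Lemma 4.1.** *Let $R>0$ and $0<S_1<S_2\le\bar S$ be fixed, and let $S_2\le\omega T\le\bar S$. If an optimal trajectory satisfies $h\ge-R\omega\varphi$ on $[0,S_2/\omega]$, then $p\ge0$ on $[0,S_1/\omega]$.*

We say that a control has *gain* $K\ge1$ on a time interval if $w\le w_K$ there. A large gain keeps the state close to $\Phi$, and a state close to $\Phi$ makes the adjoint large. For small $\lambda$ these two implications can be iterated.

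**Lemma 4.2.** *There are $C_1,\lambda_0>0$, depending only on $\theta$ and $\rho$, with the following properties.*

1) *Every admissible trajectory satisfies $h\le C_1\varphi$. If the control has gain $K$ on $[t-K,t]$, then $h(t)\le C_1\varphi/K$. If it has gain $K$ on $[0,t]$ and $h(0)\le C_1\varphi/K$, then $h\le2C_1\varphi/K$ on $[0,t]$.*

2) *Let $\lambda\le\lambda_0$, and let an optimal solution satisfy $y\ge\Phi/2$ and $p\ge0$ on $[0,t']$. If $K\in\{1,2,4,\dots\}$ and $h(0)\le C_1\varphi/K$, then $p\ge2\lambda K\psi$ on $[0,t'-2K]$. In particular, the control has gain $2K$ there.*

*Proof.* 1) The first bound follows from regularity. Let $r(t)=\int_0^te^{-s\mathcal A}w_K\,ds\ge0$. By (2.7) and (3.4),

$$
r(t)=tD_K\varphi+(I-e^{-t\mathcal A})\mathcal A^{-1}(w_K-D_K\varphi)\le C\varphi/K\qquad\text{for }t\le K.
$$

Suppose that $\bar y\ge\Phi$ is a supersolution for $u\equiv-U_*$. Since $f(\bar y+r)\le f(\bar y)+f'(\Phi)r$, the sum $\bar y+r$ is a supersolution for every control of gain $K$. The choice $\bar y=Y$, started at time $t-K$, proves the second bound for large $C_1$. The choice $\bar y=\Phi+C_1\varphi/K$ is allowed by (2.5) and proves the third bound up to time $K$. After that time the second bound applies.

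2) We use induction on $K$. First, $h\le2C_1\varphi/K$ on $[0,t'-K]$. This is clear for $K=1$. For $K\ge2$ it follows from part 1) and the assertion for $K/2$. On this interval we thus have $W\le C/K$ and

$$
-p_t+\mathcal A^*p+(C/K)p\ge\Phi/2\ge c\psi.
$$

Comparison over a time interval of length $K$ yields $p\ge c_2K\psi$ on $[0,t'-2K]$, with $c_2=c_2(\theta,\rho)>0$. We take $\lambda_0=c_2/2$. $\square$

Next, suppose that $|h|\le C\omega\varphi$ and that the control has gain $c/\omega$ on $[0,t]$. Then $w$ is bounded and supported in $\{d\le C\omega\}$. Since $|\xi|\le\sqrt d\,\|\xi_x\|$ for $\xi\in V$, the right-hand side of (3.3) is $O(\omega^{3/2})$ in $V'$. Testing with $e^{-x/\theta}h^\perp$ and using the spectral gap gives

$$
\|h^\perp(t)\|\le Ce^{-ct}\|h^\perp(0)\|+C\omega^{3/2}. \tag{4.1}
$$

### 4.2. The limit system

With the constants (2.6) we define

$$
\kappa=\frac\lambda m\sqrt{\frac{2kU_*^3}3},\qquad \beta=\frac\kappa{1+\sqrt{1-\kappa^2}}. \tag{4.2}
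$$

We decrease $\lambda_0$ so that $\kappa<1$ for $\lambda\le\lambda_0$. On the time scale $\tau=\omega t$, the optimality system will reduce to

$$
z'=g^2-1-z^2,\qquad g'=2g\,(g/\kappa-z). \tag{4.3}
$$

**Lemma 4.3.** *Let $0<\kappa<1$. The solution of (4.3) with $z(0)=\zeta$ and $g(0)=g_0\ge0$ has the maximal existence time $\operatorname{arccot}(g_0/\beta-\zeta)$.*

*Proof.* If $g_0=0$, then $g\equiv0$ and $z=\tan(\arctan\zeta-\tau)$. Otherwise put $q=\kappa/(2g)$. Differentiation gives

$$
q'=2zq-1,\qquad q''=2q(g^2-1+z^2)-2z,\qquad q'''=-4q'.
$$

Solving the last equation with $q_0=q(0)$, we find

$$
q(\tau)=\frac{\sin^2\tau}{q_0}\Big(\xi^2-\xi+\frac{\kappa^2}4\Big),\qquad \xi=q_0(\zeta+\cot\tau).
$$

Since $g=\kappa/(2q)$ and $z=(q'+1)/(2q)$, the solution exists exactly up to the first zero of $q$. This zero occurs when $\xi$, decreasing from $+\infty$, reaches $(1+\sqrt{1-\kappa^2})/2$. Equivalently, $\zeta+\cot\tau=g_0/\beta$. $\square$

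For $\zeta\in\mathbb R$ and $S>0$ we set

$$
F(\zeta,S)=\beta^2(\zeta+\cot S)_+^2-1-\zeta^2,
$$

where the first term is zero for $S\ge\pi$. The function $F$ is continuous and nonincreasing in $S$. It describes one step of the closed loop.

**Proposition 4.4.** *Let $\lambda\le\lambda_0$ and $R>0$. Uniformly over initial values satisfying (3.6), horizons with $S_0\le\omega T\le\bar S$, and minimizers,*

$$
Z(\Delta t)-Z(0)=\omega^2\Delta t\,\Big(F\big(Z(0)/\omega,\omega T\big)+o(1)\Big)\qquad\text{as }\omega\to0.
$$

*Proof.* It suffices to consider sequences with $\omega\to0$, $\omega T\to S$ and $Z(0)/\omega\to\zeta$, and we may pass to subsequences. Put $\hat S=\min\{S,\operatorname{arccot}(-\zeta)\}$. The estimates in the first two steps hold on $[0,S'/\omega]$ for every fixed $S'<\hat S$. Since $S'$ is arbitrary, we may shorten the interval slightly each time we use one of them.

*Step 1: a priori bounds.* Lemma 3.2-1), 2) gives $h\ge-C\omega\varphi$, and Lemma 4.1 then gives $p\ge0$. We apply Lemma 4.2 with $K$ comparable to a small multiple of $1/\omega$, and then (4.1). This yields

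$$
|h|\le C\omega\varphi,\qquad \|h^\perp\|\le C\omega^{3/2},\qquad Q:=\langle p,\varphi\rangle\ge c/\omega. \tag{4.4}
$$

In particular $|W|\le C\omega$. From

$$
\dot Q=-\langle y,\varphi\rangle+\langle Wp,\varphi\rangle \tag{4.5}
$$

and $p\ge0$ we obtain $|\dot Q|\le C\omega Q$. Thus all values of $Q$ on the interval are comparable. By (G), $p\le CQ\psi$, so that $\|y-Wp\|\le C\omega Q$. Applying (2.7) backward in time to $p-Q\psi$, we conclude that

$$
p=(1+O(\omega))\,Q\psi\qquad\text{pointwise}. \tag{4.6}
$$

*Step 2: passage to the limit.* Let $z=Z/\omega$ and $g=\kappa m/(2\omega Q)$, viewed as functions of $\tau=\omega t$. Both are bounded by (4.4). Since $w=(U-p/\lambda)_+$, formulas (3.4) and (4.6) give

$$
\langle w,\psi\rangle=(1+o(1))\frac{kU_*^3\lambda^2}{6Q^2}=\omega^2\big(g^2+o(1)\big).
$$

By (4.4), (4.6) and the normalization of $\varphi$ and $\psi$,

$$
\rho\langle(3\Phi+h)h^2,\psi\rangle=Z^2+O(\omega^{5/2}),\qquad \langle Wp,\varphi\rangle=2ZQ+O(\omega^{3/2}Q).
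$$

Moreover, $\langle y,\varphi\rangle=m+O(\omega)$. We insert these relations into (4.5) and into (3.3), tested with $\psi$. It follows that $(z,g)$ satisfies (4.3) up to uniform errors $o(1)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $[0,\hat S)$ to a solution of (4.3) with $z(0)=\zeta$ and $g(0)=g_0\ge0$. In addition,

$$
Z(\Delta t)-Z(0)=\omega^2\Delta t\,\big(g_0^2-1-\zeta^2+o(1)\big).
$$

*Step 3: identification of $g_0$.* By Lemma 4.3, $\operatorname{arccot}(g_0/\beta-\zeta)\ge\hat S$. If $S\ge\operatorname{arccot}(-\zeta)$, this forces $g_0=0$.

If $S<\operatorname{arccot}(-\zeta)$, Lemma 3.2-1), 2) gives $h\ge-C\omega\varphi$ on the whole horizon. By (3.7), the limit satisfies $g(\tau)\ge c/(S-\tau)$. Its existence time is therefore exactly $S$, and Lemma 4.3 gives $g_0=\beta(\zeta+\cot S)$.

In both cases $g_0^2-1-\zeta^2=F(\zeta,S)$. $\square$

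### 4.3. The minimal stabilizing horizon

To treat arbitrary initial values, including those that change sign, we need to know that a state is expensive to control only if it is held up by $\Phi$ or by $-\Phi$. The proof is given in Appendix C.

**Lemma 4.5.** *For every $\eta>0$ there are $R>0$ and a multiple $\bar t=\bar t(\omega)$ of $\Delta t$ with the following property. If $y_\circ$ is regular and $v(y_\circ)>\eta/\omega$, then, for one choice of the sign, every admissible trajectory from $y_\circ$ satisfies $\pm y(\bar t)\ge\Phi-R\omega\varphi$.*

We can now prove the main result.

**Theorem 4.6.** *Assume (2.2), and let $0<\lambda\le\lambda_0(\theta,\rho)$ and $\Delta t>0$. Let $0<S_-<\arcsin\beta<S_+$, with $\beta$ from (4.2). For all $U>U_*$ sufficiently close to $U_*$, the following hold.*

1) *No horizon with $N\Delta t\sqrt{a(U-U_*)}\le S_-$ is stabilizing.*

2) *Every horizon with $N\Delta t\sqrt{a(U-U_*)}\ge S_+$ is stabilizing.*

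*In particular, the minimal stabilizing horizon satisfies (1.1).*

*Proof.* By Theorem 3.6 we may assume $S_0\le\omega T\le\bar S$. For $0<S<\pi/2$, the Cauchy–Schwarz inequality gives

$$
F(\zeta,S)\le\Big(\frac{\beta^2}{\sin^2S}-1\Big)(1+\zeta^2), \tag{4.7}
$$

with equality at $\zeta=\tan S$.

1) Let $\zeta_0=\tan S_-$. By the equality case of (4.7) and by monotonicity in $S$, there is $\delta\in(0,\zeta_0)$ such that $F(\zeta,S)\ge c>0$ for $\zeta_0-\delta\le\zeta\le\zeta_0$ and $S\le S_-$. We start the closed loop at $y_\circ=\Phi+\omega\zeta_0\varphi$ and prove by induction that

$$
h(t_n)\ge0,\qquad Z(t_n)\ge(\zeta_0-\delta)\omega,\qquad h(t_n)\le C_1\varphi/K. \tag{4.8}
$$

Here $K$ is the largest power of two with $2K\le T-\Delta t$ and $\omega\zeta_0\le C_1/(2K)$. It is comparable to $1/\omega$.

Suppose that (4.8) holds up to the index $n$. Since $S_-<\pi/2$, Lemma 3.2-1) and (3.7) show that each of the corresponding predictions satisfies $h\ge-C\omega\varphi$ and $p\ge0$ on its whole horizon. By Lemma 4.2-2), the closed-loop control has gain $2K$ on $[0,t_{n+1}]$. Lemma 4.2-1), applied with $2K$, gives $h\le C_1\varphi/K$ on this interval. By (4.1), the state $y(t_n)$ satisfies (3.6) with a constant $R$ independent of $n$.

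Lemma 3.2-2) now yields $h(t_{n+1})\ge0$. By Proposition 4.4, the increment $Z(t_{n+1})-Z(t_n)$ is $O(\omega^2)$, and it is positive if $Z(t_n)\le\zeta_0\omega$. Hence $Z(t_{n+1})\ge(\zeta_0-\delta)\omega$, which completes the induction. Thus $y(t_n)\ge\Phi$ for all $n$, whichever minimizers are chosen.

2) We may assume $S_+<\pi/2$. Lyapunov stability follows from Lemma 3.4. Suppose that some closed-loop trajectory does not converge to zero. By Lemma 3.4, $v(y(t_n))>c_0N\ge c/\omega$ for all $n$. Lemma 4.5 then gives $\pm y(t_n)\ge\Phi-R\omega\varphi$ for all large $n$. By Lemma 3.2-1), the sign cannot change from one step to the next, and by symmetry we take it to be positive.

Lemmas 3.2-1) and 4.1 provide a fixed $S_1>0$ such that all these predictions satisfy $h\ge-C\omega\varphi$ and $p\ge0$ on $[0,S_1/\omega]$.

Let $K$ be a power of two with $2K\le S_1/\omega-\Delta t$, and suppose that the closed loop eventually satisfies $h\le C_1\varphi/K$. By Lemma 4.2-2), its control eventually has gain $2K$. By Lemma 4.2-1), it eventually satisfies $h\le C_1\varphi/(2K)$. Starting from $K=1$ and repeating this finitely often, we find that eventually $|h|\le C\omega\varphi$ and the control has gain $c/\omega$. By (4.1), the states $y(t_n)$ eventually satisfy (3.6), with a constant independent of $\omega$ and of the trajectory.

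Proposition 4.4 and (4.7) now give $Z(t_{n+1})-Z(t_n)\le-c\omega^2$ for all large $n$. This contradicts the boundedness of $Z$. $\square$

**Remark 4.7.**

1) By Lemma 3.2-1), every admissible trajectory from $2\Phi$ stays above $\Phi/2$ for a time $(\pi-o(1))/\omega$. Since $\arcsin\beta<\pi/2$, the minimal horizon is less than half of this passage time. The closed loop converges although its early predictions come nowhere near the origin.

2) The coefficient in (1.1) does not depend on the fixed sampling time $\Delta t$. $\Diamond$

## 5. POD reduced-order models

Let $X\subset V\cap C^1(\overline\Omega)$ be a finite-dimensional space that does not depend on $U$, for instance the span of a POD basis of $C^1$ functions. Let $\Pi$ be the $H$-orthogonal projection onto $X$. As in [1, Algorithm 2], POD-NMPC solves (3.1) for the Galerkin model on $X$ with the initial value $\Pi y(t_n)$, and applies the resulting control to (2.1). For $U\le U_*$ it cannot stabilize, by the first part of the proof of Theorem 3.5.

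**Proposition 5.1.** *Assume (2.2), and fix $\lambda$, $\Delta t$ and $X$. For $U>U_*$ sufficiently close to $U_*$, the following hold.*

1) *Every stabilizing horizon of POD-NMPC satisfies $T\ge\frac1{2\rho}\log\frac1{U-U_*}-C$.*

2) *Suppose that the reduced optimal costs for the bound $U_*$ are bounded, uniformly in $N$, on a neighborhood of $\Pi\Phi$. Then no horizon is stabilizing.*

*Proof.* For regular $y_\circ$, the reduced states are bounded in $H$ by the energy estimate. The control is given by the projection formula in (3.2), with the Galerkin adjoint $p(t)\in X$. This adjoint satisfies

$$
-\tfrac d{dt}\|p\|\le\rho\|p\|+C,\qquad p(T)=0,\qquad |p|\le C\|p\|\,\psi. \tag{5.1}
$$

The last estimate holds because $X$ is finite-dimensional.

1) By (5.1), $|u|\le Ce^{\rho T}\psi$. If $Ce^{\rho T}\le c_1/\omega$, Lemma 3.2-3) keeps the closed loop from $2\Phi$ above $\underline y$.

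2) Let $y_\circ\ge\underline y$ be regular, and fix a small $r>0$. It suffices to show that $y(\Delta t)\ge\underline y$.

If $\|y_\circ-\Phi\|\le r$, the reduced cost is bounded. By compactness of the unit sphere of $X$, $\|p(t)\|\ge1$ implies $\|u(t)\|\ge c$. The set of these times therefore has bounded measure, and (5.1) gives $|u|\le C\psi$ independently of $T$. Lemma 3.2-3) applies.

If $\|y_\circ-\Phi\|>r$, then $-C\omega\varphi\le h(0)\le C\varphi$ implies $\langle h(0)_+,d\rangle\ge cr^2$. By (G), $h(\Delta t)\ge(cr^2-C\omega)\varphi$ for every admissible control. Hence $y(\Delta t)\ge\underline y$ for small $\omega$. $\square$

The assumption in part 2) holds, for example, if the reduced model is exponentially controllable with $|u|\le U_*$, with locally uniform constants. Such a model does not see the obstruction at $\Phi$, and a longer horizon cannot compensate for this.

## 6. Conclusions

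In the unstable case, the control constraints of [1] can be tightened down to the fold value $U_*$, but not to $U_*$ itself, while NMPC still stabilizes every initial state. The price is a horizon of exact order $(U-U_*)^{-1/2}$. For $\lambda\le\lambda_0(\theta,\rho)$, the transition from failure to global stability occurs asymptotically at the value (1.1).

We have not computed $\lambda_0$, and for larger weights we have determined only the order of the horizon. The bounds for reduced models are not claimed to be sharp. The analysis uses one space dimension, constant coefficients and the Dirichlet condition, which creates the unsaturated boundary layers.

## Appendix A. Proof of Lemma 3.3

1) The zero control gives $\|y(1)\|_{L^\infty}\le C\|y_\circ\|$. Afterwards we use $u=-\rho y$, so that $y_t+Ly+\rho y^3=0$. Then the maximum norm does not increase, and $\|y\|$ decays exponentially. For small $r_0$ we have $|u|\le U_*$.

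For the other two parts we use the *sign feedback*

$$
y_t+Ly-f(y)+U\operatorname{Sgn}y\ni0,\qquad \operatorname{Sgn}0=[-1,1]. \tag{A.1}
$$

In the weighted space, (A.1) is a Lipschitz perturbation of the gradient flow of a convex functional. It therefore generates a continuous semiflow on $H$ [8], and its trajectories are admissible. Testing with positive parts shows that the semiflow preserves order. In the same way, if $\bar y\ge0$ is a supersolution of (2.1) for $u\equiv-U$, then $|y(0)|\le\bar y(0)$ implies $|y(t)|\le\bar y(t)$.

Fix $s_1>0$ so small that the supersolutions from (3.5) with $\eta=1/2$ are valid and nonnegative for $|s|\le s_1$. We also require

$$
B_{s_1}\ge\Phi+\tfrac12s_1\varphi,\qquad B_{-s_1}\le\bar y:=\Phi-\tfrac12s_1\varphi,\qquad \bar y\ge\Phi/2.
$$

*Claim.* For $U=U_*$, the solution of (A.1) starting at $\bar y$ tends to zero in $H$.

By (2.5), $\bar y$ is a strict stationary supersolution in $\Omega$. The solution therefore decreases to a stationary solution $\xi\in W^{2,\infty}(\Omega)$ with $0\le\xi\le\bar y$. By comparison, $\xi$ lies above every nonnegative stationary subsolution below $\bar y$. Strictness excludes an interior contact point, so $\xi<\bar y$ in $\Omega$.

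Suppose that $I$ is a component of $\{\xi>0\}$. If $I=\Omega$, then $\xi$ solves (2.3), and Proposition 2.1 gives $\xi=\Phi$. This is impossible. Hence $I$ has an endpoint $x_0\in\Omega$. We assume that it is the left one, the other case being analogous.

For small $\delta>0$, put $\tilde\xi(x)=(\xi\mathbf 1_I)(x+\delta)$, extended by zero. Then $\tilde\xi\in V$. Since the coefficients are constant and any kink of $\tilde\xi$ is convex,

$$
L\tilde\xi-f(\tilde\xi)+U_*\mathbf 1_{\{\tilde\xi>0\}}\le0
$$

in the weak sense. Moreover, $\tilde\xi\le\bar y$ for small $\delta$. Indeed, $\tilde\xi$ vanishes near $0$, the inequality $\xi<\bar y$ is uniform on compact subsets of $\Omega$, and $\bar y$ is decreasing near $1$. It follows that $\xi\ge\tilde\xi$. This contradicts $\xi(x_0)=0<\tilde\xi(x_0)$ and proves the claim.

By the claim and part 1), $v\le C$ on $\{|y_\circ|\le\bar y\}$. If $|y_\circ|\le B_s$ with $|s|\le s_1$, the sign feedback reaches this set within the time

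$$
2\int_{-s_1}^s\frac{d\sigma}{\sigma^2+\omega^2}, \tag{A.2}
$$

and the running cost is bounded meanwhile.

2) From a regular state, the sign feedback gives $|y|\le Y\le B_{s_1}$ after a fixed time, by Lemma 3.2-4). The time (A.2) is at most $2\pi/\omega$.

3) Here $|y_\circ|\le B_{-R\omega/2}$, and (A.2) is at most $4/(R\omega)$. $\square$

## Appendix B. Proof of Lemma 4.1

We enlarge $R$ so that it exceeds the constant of Lemma 3.2-1) for $\zeta=0$ and $S=1$. Let $t'\in[S_2/\omega,T]$ be maximal with $h\ge-R\omega\varphi$ on $[0,t']$. Then $y\ge0$ on this interval. If $t'=T$, the maximum principle for (3.2) proves the lemma.

Otherwise, let $J=[t'-\eta/\omega,t']$ with a fixed $0<\eta<\min\{1,S_2-S_1\}$. There is no $t\in J$ with $h(t)\ge0$ in all of $\Omega$, because Lemma 3.2-1) would then contradict the maximality of $t'$. On the other hand, (3.3) and (G) give

$$
h(t+2)\ge\Big(c\int_t^{t+1}\langle w,\psi\rangle\,ds-C\omega\Big)\varphi\qquad\text{if }[t,t+2]\subset J.
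$$

For every such $t$, there is therefore a time $s\in[t,t+1]$ with $\langle w(s),\psi\rangle\le C\omega$. Since $w\ge U/2$ wherever $p\le\lambda U/2$,

$$
\big|\{x:\ p(x,s)\le\lambda U/2\}\big|\le C\sqrt\omega. \tag{B.1}
$$

Let $E(t)=1+\|p(t)\|$. The energy estimate for (3.2) gives $E(t)\le e^{C\sigma}E(t+\sigma)$ for $\sigma\ge0$. Hence $1\le E\le e^{C/\omega}$ on $[0,T]$. The interval $J$ contains at least $c/\omega$ consecutive intervals of length two. For one of them, say $[t,t+2]$, we must have $E(t+2)\le CE(t)$.

Choose $s\in[t,t+1]$ with (B.1). Parabolic smoothing gives

$$
\|p(s)\|_{L^\infty}\le CE(t+2)\le CE(t)\le CE(s)\le C\|p(s)\|,
$$

where the last step uses $\|p(s)\|\ge c$, a consequence of (B.1). Thus $P=p(s)/\|p(s)\|$ is uniformly bounded, has norm one, and is negative only on a set of measure $O(\sqrt\omega)$. It follows that $\langle P_+,d\rangle\ge c$ and $\langle P_-,d\rangle\le C\sqrt\omega$.

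The source $y$ in (3.2) is nonnegative on $[0,s]$. Hence (G) yields

$$
p(s-1)\ge\|p(s)\|\,(c-C\sqrt\omega)\,d\ge0.
$$

By the maximum principle, $p\ge0$ on $[0,s-1]$, and this interval contains $[0,S_1/\omega]$. $\square$

## Appendix C. Proof of Lemma 4.5

Let $\eta_1\in(0,1)$ be small, and choose a multiple $\bar t$ of $\Delta t$ in $[\eta_1/\omega,2\eta_1/\omega]$. By Lemma 3.2-4), there is $R_1$ such that $Y(t)\le\Phi+R_1\omega\varphi$ for $t\ge\bar t$.

*Step 1: a criterion for small cost.* Let $\hat y$ solve (A.1) with a regular initial value. Then $|\hat y|\le Y$. Suppose that $\langle Y(\bar t)-\hat y(\bar t),\psi\rangle\ge R_2\omega$.

Let $\tilde y$ solve (2.1) with $u\equiv-U_*$ and $\tilde y(\bar t)=\max\{\hat y(\bar t),\Phi-\sigma\varphi\}$. We fix $\sigma>0$ so small that $\tilde y\ge0$ on $[\bar t,\bar t+1]$, which is possible by (G). Then $\hat y\le\tilde y\le Y$ on this interval. At the time $\bar t$,

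$$
Y-\tilde y\ge\min\{Y-\hat y,\sigma\varphi\}\ge c\,(Y-\hat y).
$$

Applying (G) to $Y-\tilde y$ gives $\hat y(\bar t+1)\le\Phi-(cR_2-R_1)\omega\varphi$. We choose $R_2$ with $cR_2-R_1\ge1/\eta_1$. The same argument applies to $-\hat y$. By $Y\ge\Phi$ and Lemma 3.3-3),

$$
|\langle\hat y(\bar t),\psi\rangle|\le\langle\Phi,\psi\rangle-R_2\omega\quad\Longrightarrow\quad v(\hat y(\bar t+1))\le C\eta_1/\omega. \tag{C.1}
$$

*Step 2: a connectedness argument.* For $s\in[0,\bar t]$, let $\xi_s$ be the state reached from $y_\circ$ by applying $u\equiv-U$ for the time $s$ and then the sign feedback for the time $\bar t$. Replacing $y_\circ$ by $-y_\circ$ if necessary, we may assume $\langle\xi_0,\psi\rangle\ge0$.

If some $\xi_s$ satisfied the condition in (C.1), we would obtain $v(y_\circ)\le C\eta_1/\omega$, with $C$ independent of $\eta_1$. For small $\eta_1$ this contradicts the assumption. Since $s\mapsto\xi_s$ is continuous in $H$, it follows that

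$$
\langle\xi_s,\psi\rangle>\langle\Phi,\psi\rangle-R_2\omega\qquad\text{for all }s\in[0,\bar t]. \tag{C.2}
$$

Let $y^-$ be the trajectory from $y_\circ$ with $u\equiv-U$. By (2.5), $\Phi-R_2\omega\varphi$ is a positive stationary supersolution of (A.1). Hence (C.2) for $s=\bar t$ shows that $y^-(\bar t)>\Phi-R_2\omega\varphi$ at some point of $\Omega$.

*Step 3: from one point to all points.* The difference $Y-y^-\ge0$ solves a linear equation with a bounded coefficient and the source $\varepsilon$. With $\mu=\langle(Y-y^-)(\bar t-1),\psi\rangle$, property (G) gives

$$
c\mu\varphi\le Y(\bar t)-y^-(\bar t)\le C(\mu+\varepsilon)\varphi.
$$

At the point found in Step 2, the left inequality yields $c\mu\le(R_1+R_2)\omega$. The right inequality then gives $y^-(\bar t)\ge\Phi-R\omega\varphi$ for a suitable $R$. Every admissible trajectory from $y_\circ$ lies above $y^-$, which completes the proof. $\square$
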